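# On the class of random probability measures with predictive structure of finite rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The predictive distribution of a Gibbs-type prior combines the prior guess with one weighted empirical measure. We allow finitely many weighted empirical measures, with fixed but arbitrary weight functions and with coefficients that may depend on the whole sample. We determine all priors with this property among species sampling models that are almost surely discrete and have infinitely many atoms. They are mixtures of extreme Gibbs-type priors of index $\sigma\in[0,1)$, tilted by polynomials of bounded degree in finitely many diversity indices $\sum_i P_i^\zeta(\log P_i)^m$, centred when necessary. The possible exponents are exactly those with $\operatorname{Re}\zeta>\sigma/2$, and for all but finitely many $\sigma$ only integer power sums of bounded order occur. Within the same class of models, weights that are affine in the frequencies characterize mixtures of Gibbs-type priors, and generalized gamma processes are the only homogeneous normalized completely random measures of finite rank. Some priors of rank two have an elementary prediction rule in which the probability of a new species determines all the observed frequencies.

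*Key words:* Bayesian non-parametrics, diversity index, exchangeable random partition, generalized Dirichlet process, Gibbs-type prior, predictive distribution, species sampling model

## 1. Introduction

Consider an exchangeable sequence $(X_n)_{n\ge1}$ in a Polish space, directed by a discrete random probability measure (r.p.m.) $\tilde P=\sum_iP_i\delta_{Y_i}$. Throughout, the locations $Y_i$ are independent draws from a non-atomic law $P_0$, independent of the masses, and almost surely

$$P_1\ge P_2\ge\dots>0,\qquad \sum_iP_i=1.\tag{1}$$

Thus $\tilde P$ is a proper species sampling model (Pitman, 1996) with infinitely many atoms. We call the law $\mu$ of the masses the *prior*. If a sample of size $n$ shows distinct values $X_1^*,\dots,X_k^*$ with frequencies $\mathbf n=(n_1,\dots,n_k)$, then

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=w_0(\mathbf n)P_0+\sum_{j=1}^kw_j(\mathbf n)\delta_{X_j^*}.\tag{2}$$

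Here $w_j(\mathbf n)=p(\mathbf n+e_j)/p(\mathbf n)$ for $j\ge1$, where $p$ is the exchangeable partition probability function (EPPF) and $e_j$ is the $j$th unit vector. Gibbs-type priors owe much of their popularity to the form of these weights:

$$w_0(\mathbf n)=g_0(n,k),\qquad w_j(\mathbf n)=g_1(n,k)(n_j-\sigma).\tag{3}$$

Favaro, Prünster & Walker (2011) stressed the drawback of (3): the probability of a new species ignores the frequencies. They asked for tractable priors that use them, and studied the generalized Dirichlet process of Regazzini et al. (2003). Its weights do depend on $\mathbf n$, but they are ratios of sums of Lauricella functions. This leaves open how far one can move from (3) while keeping a simple prediction rule.

We answer this question for rules of the form

$$w_j(\mathbf n)=\sum_{l=1}^dg_l(\mathbf n)\,\phi_l(n_j),\qquad j=1,\dots,k.\tag{4}$$

The predictive distribution is then a combination of $P_0$ and $d$ weighted empirical measures. Nothing is assumed about the functions $\phi_l$, and the coefficients $g_l$ and $w_0$ may use the entire sample. Theorem 1 lists all priors satisfying (1) and (4). Although diversity plays no part in the hypothesis, the answer is built from the indices of Simpson, Shannon and Hill (1973).

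The closest earlier result is the theorem of Gnedin & Pitman (2005), which settles the case $d=1$ and on which our proof relies. Other characterizations restrict the information available to the weights. Zabell (1997), De Blasi et al. (2015) and Bacallado et al. (2017) treat dependence on $n$, $k$ and $n_j$, and Lee et al. (2013) treat weights proportional to a function of $n_j$. Lijoi et al. (2026) give a recent survey, and Mena et al. (2026) construct explicit non-Gibbs examples. Poisson–Dirichlet laws tilted by power sums arise in models of selection (Handa, 2005), and posterior means of diversity indices are computed by Archer et al. (2014) and Cerquetti (2014). Our contribution is that (4) forces a polynomial tilt by such indices, together with the exact range of exponents.

Section 2 recalls Gibbs-type priors and defines the indices. Section 3 states the classification and two consequences, and section 4 works out an example. The proofs for section 3 are in the Appendix.

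## 2. Gibbs-type r.p.m.s and diversity indices

Let $\sigma\in[0,1)$ and $c,v>0$. Denote by $\Pi^v_{\sigma,c}$ the law of the ranked points of a Poisson process with intensity $c\,x^{-1-\sigma}e^{-x}dx$, conditioned to have sum $v$, and put $\Pi_{\sigma,c}=\Pi^1_{\sigma,c}$. For $\sigma=0$ this is the law of the masses of a Dirichlet process. For $\sigma>0$ it is a conditioned stable Poisson–Kingman law. Multiplying the masses by $v$ turns $\Pi_{\sigma,c}$ into $\Pi^v_{\sigma,cv^\sigma}$.

We use the following theorem (Gnedin & Pitman, 2005, lemma 2 and theorem 12; see also Pitman, 2003, theorem 8).

> *A prior satisfying (1) has an EPPF of the form $V_{n,k}\prod_jW_{n_j}$ if and only if it is a mixture over $c$ of the laws $\Pi_{\sigma,c}$, for one $\sigma\in[0,1)$.*

These are the Gibbs-type priors with infinitely many atoms. Their parameters can be read from the small masses. Let $n_\varepsilon(P)$ be the number of masses exceeding $\varepsilon$, and set

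$$\sigma(P)=\inf\Big\{a>0:\sum_iP_i^a<\infty\Big\},\qquad c(P)=\limsup_{\varepsilon\to0}\frac{n_\varepsilon(P)}{\int_\varepsilon^1x^{-1-\sigma(P)}dx}.$$

Neither changes when finitely many masses are removed, and $(\sigma(P),c(P))=(\sigma,c)$ almost surely under $\Pi^v_{\sigma,c}$.

**Definition 1.** Let $\mathscr D_\sigma$ be the real vector space spanned by the real and imaginary parts of the functions $x^\zeta(\log x)^m$, where $m\ge0$ is an integer and $\operatorname{Re}\zeta>\sigma/2$. Under $\Pi^v_{\sigma,c}$, $v\le1$, the *diversity index* associated with $f\in\mathscr D_\sigma$ is

$$H_f(P)=\lim_{\varepsilon\to0}\Big\{\sum_{P_i>\varepsilon}f(P_i)-c\int_\varepsilon^1f(x)x^{-1-\sigma}dx\Big\}.\tag{5}$$

The limit exists almost surely and has moments of all orders (see the Appendix). If all exponents have real part above $\sigma$, then $H_f$ differs from $\sum_if(P_i)$ by a constant. The choices $f=x^2$, $-x\log x$ and $x^\zeta$ give Simpson's index, Shannon's entropy and the power sums behind Hill's numbers.

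## 3. The class of r.p.m.s of finite rank

**Definition 2.** A prior has *finite rank* if (4) holds for all $\mathbf n$, for some $d$ and some real functions $\phi_l$, $g_l$. The span $\Phi$ of $\phi_1,\dots,\phi_d$ is a *weight space* of the prior. The least possible $d$ is its *rank*.

**Theorem 1.** *Let $\mu$ satisfy (1). Then $\mu$ has finite rank if and only if there exist integers $s,e\ge1$, a finite set $\Sigma\subset[0,1)$ and finite-dimensional spaces $\mathscr H_\sigma\subset\mathscr D_\sigma$, $\sigma\in\Sigma$, such that $\mu$ is a mixture of probability laws*

$$q\cdot\Pi_{\sigma,c},\qquad(\sigma,c)\in[0,1)\times(0,\infty),$$

*in which the density $q$ is a polynomial of degree less than $s$ in*

1. *the indices $H_f$, $f\in\mathscr H_\sigma$, when $\sigma\in\Sigma$;*
2. *the power sums $\sum_iP_i^2,\dots,\sum_iP_i^e$, when $\sigma\notin\Sigma$.*

*The coefficients of $q$ may vary with $(\sigma,c)$. If $\mu$ has rank $d$, then $\Sigma$ can be chosen with at most $d$ elements.*

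The proof also supplies weight functions. After each $\mathscr H_\sigma$ has been enlarged to contain $x$ and to be invariant under dilations, they can be taken to be polynomials together with the joint cumulants

$$\phi(m)=\operatorname{cum}\big(G,f_1(G),\dots,f_r(G)\big),\qquad G\sim\text{Gamma}(m-\sigma,1),\tag{6}$$

where $\sigma\in\Sigma$, $0\le r<s$ and $f_i\in\mathscr H_\sigma$. The term $r=0$ is the Gibbs weight $m-\sigma$.

Every exponent allowed by Definition 1 occurs, since $q\propto1+H_f^2$ is a valid density. This includes the range $\sigma/2<\zeta\le\sigma$, in which $\sum_iP_i^\zeta$ itself is infinite. Some restriction on the number of atoms is needed: by polynomial interpolation, every prior with at most $d$ atoms satisfies (4).

The first consequence concerns linear reinforcement with a discount that is learned from the data.

**Corollary 1.** *Let $\mu$ satisfy (1), and fix an integer $j_0\ge0$. There are functions $a,b$ such that*

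$$w_j(\mathbf n)=a(\mathbf n)n_j-b(\mathbf n)\quad\text{whenever }n_j>j_0$$

*if and only if $\mu$ is a mixture over $(\sigma,c)$ of the laws $\Pi_{\sigma,c}$. In that case the weights are affine at all frequencies.*

So no prior satisfying (1) corrects the weights of rare species while leaving the others affine, however the corrections depend on the data. The separate discounts for counts one and two proposed by Chen & Goodman (1999) are corrections of this kind.

The second consequence strengthens the known result that generalized gamma processes are the only homogeneous normalized completely random measures of Gibbs type (Cerquetti, 2008; Lijoi et al., 2008).

**Corollary 2.** *The prior obtained by normalizing the jumps of a subordinator with infinite Lévy measure $\rho$ has finite rank if and only if $\rho(dx)=c\,x^{-1-\sigma}e^{-bx}dx$ for some $\sigma\in[0,1)$, $c>0$ and $b\ge0$. In particular, the generalized Dirichlet process, for which*

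$$\rho(dx)=\frac{a\,e^{-x}(1-e^{-\gamma x})}{x(1-e^{-x})}\,dx,$$

*has infinite rank for every $\gamma>0$ other than $1$.*

Thus no rearrangement of the Lauricella formulae of Favaro et al. (2011) can bring them to the form (4).

## 4. Illustration

Finite rank does not limit the amount of sample information used in prediction. Write $(x)_a=\Gamma(x+a)/\Gamma(x)$. Let $\sigma\in[0,1)$, $\theta>-\sigma$ and $\zeta>\sigma$, and tilt the Poisson–Dirichlet law $\mathrm{PD}(\sigma,\theta)$ by a density proportional to $\sum_iP_i^\zeta$. For integer $\zeta$ this amounts to conditioning on $\zeta$ earlier observations having coincided, without recording their value. Put

$$a_m=\frac{(\zeta-\sigma)_m}{(1-\sigma)_{m-1}},\qquad B(\mathbf n)=\theta+k\sigma+\sum_{j=1}^ka_{n_j}.$$

**Proposition 1.** *The tilted prior has predictive weights*

$$w_0(\mathbf n)=\frac{(\theta+k\sigma)\{1+\zeta/B(\mathbf n)\}}{\theta+n+\zeta},\qquad w_j(\mathbf n)=\frac{n_j-\sigma+\zeta a_{n_j}/B(\mathbf n)}{\theta+n+\zeta}.\tag{7}$$

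*For given $\sigma,\theta$ and all but countably many $\zeta$, the pair $(n,w_0(\mathbf n))$ determines the multiset of frequencies.*

*Proof.* Under $\mathrm{PD}(\sigma,\theta)$, the posterior law of the observed masses and of the remaining total is Dirichlet$(n_1-\sigma,\dots,n_k-\sigma,\theta+k\sigma)$. The normalized remaining masses are independently $\mathrm{PD}(\sigma,\theta+k\sigma)$ (Pitman, 1996). Hence the posterior mean of $\sum_iP_i^\zeta$ is $(1-\sigma)_{\zeta-1}B(\mathbf n)/(\theta+n)_\zeta$. The tilted EPPF is proportional to the original one times this mean. Now (7) follows from

$$B(\mathbf n,1)=B(\mathbf n)+\zeta,\qquad(n_j-\sigma)B(\mathbf n+e_j)=(n_j-\sigma)B(\mathbf n)+\zeta a_{n_j}.$$

For fixed $\mathbf n$, the function $(\theta+n+\zeta)w_0(\mathbf n)$ is rational in $\zeta$, with value $\theta+(k+1)\sigma$ at $\zeta=\sigma$. It therefore determines $k\sigma$, and then the polynomial $\sum_ja_{n_j}$. As $a_m$ has degree $m$ in $\zeta$, this polynomial determines the frequencies. Two distinct rational functions agree at finitely many points only. ∎

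Rule (7) has rank at most two and needs only one running sum besides the counts. It reduces to the Pitman–Yor rule at $\zeta=1$. Table 1 compares three samples that no Gibbs-type prior distinguishes.

**Table 1.** *Probability of a new species under (7), for $\sigma=1/2$, $\theta=1$, $n=6$, $k=3$*

| Frequencies | $\zeta=3/4$ | $\zeta=1$ | $\zeta=3/2$ |
|---|---|---|---|
| (4,1,1) | 0.3799 | 0.3571 | 0.3196 |
| (3,2,1) | 0.3787 | 0.3571 | 0.3226 |
| (2,2,2) | 0.3779 | 0.3571 | 0.3245 |

## References

Archer, E., Park, I. M. & Pillow, J. W. (2014). Bayesian entropy estimation for countable discrete distributions. *J. Mach. Learn. Res.* **15**, 2833–2868.

Bacallado, S., Battiston, M., Favaro, S. & Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* **32**, 487–500.

Cerquetti, A. (2008). On a Gibbs characterization of normalized generalized Gamma processes. *Statist. Probab. Lett.* **78**, 3123–3128.

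Cerquetti, A. (2014). Bayesian nonparametric estimation of Tsallis diversity indices under Gnedin–Pitman priors. arXiv:1404.3441.

Chen, S. F. & Goodman, J. (1999). An empirical study of smoothing techniques for language modeling. *Comput. Speech Lang.* **13**, 359–394.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. & Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212–229.

Favaro, S., Prünster, I. & Walker, S. G. (2011). On a class of random probability measures with general predictive structure. *Scand. J. Statist.* **38**, 359–376.

Gnedin, A. & Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI* **325**, 83–102.

Handa, K. (2005). Sampling formulae for symmetric selection. *Electron. Commun. Probab.* **10**, 223–234.

Hill, M. O. (1973). Diversity and evenness: a unifying notation and its consequences. *Ecology* **54**, 427–432.

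Jouanolou, J.-P. (1979). *Équations de Pfaff algébriques.* Springer, Berlin.

Lee, J., Quintana, F. A., Müller, P. & Trippa, L. (2013). Defining predictive probability functions for species sampling models. *Statist. Sci.* **28**, 209–222.

Lijoi, A., Prünster, I. & Walker, S. G. (2008). Investigating nonparametric priors with Gibbs structure. *Statist. Sinica* **18**, 1653–1668.

Lijoi, A., Prünster, I. & Zhang, J. (2026). Ferguson's Dirichlet process breakthrough: a lasting legacy. arXiv:2606.24519.

Mena, R. H., Merkatas, C., Nicoleris, T. & Rodríguez, C. E. (2026). Species sampling priors through exact augmentation. arXiv:2611.13323.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. *IMS Lecture Notes Monogr. Ser.* **30**, 245–267.

Pitman, J. (2003). Poisson–Kingman partitions. *IMS Lecture Notes Monogr. Ser.* **40**, 1–34.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

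Rudin, W. (1987). *Real and complex analysis*, 3rd edn. McGraw-Hill, New York.

Zabell, S. L. (1997). The continuum of inductive methods revisited. In *The cosmos of science* (eds J. Earman & J. D. Norton), 351–385. University of Pittsburgh Press.

## Appendix

We express (4) through operators that remove masses. Algebra then shows that the identities satisfied by Gibbs-type laws hold for $\mu$ up to nilpotent terms. These terms produce the polynomial density, and a fluctuation argument restricts its exponents.

### Removal of masses

Let $\nabla$ be the space of non-increasing sequences of strictly positive numbers with $|P|=\sum_iP_i\le1$, with the product topology. For a measure $M$ on $\nabla$, the Campbell measure $C_k^M(dx,dQ)$ integrates over $P$ and sums over ordered choices of $k$ distinct indices. It records the chosen masses $x=(x_1,\dots,x_k)$ and the remaining sequence $Q$. Write $S=x_1+\dots+x_k$. Since $(x,Q)$ determines $P$, the measure $C_k^M$ determines $M$, and its total variation is $C_k^{|M|}$.

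Let $\kappa_c(v)$ be $e^v$ times the density of the sum of the Poisson process in section 2. The Palm formula (Pitman, 2003, section 3) gives

$$C_k^{\Pi^v_{\sigma,c}}(dx,dQ)=c^k\frac{\kappa_c(v-S)}{\kappa_c(v)}\prod_ix_i^{-1-\sigma}dx\;\Pi^{v-S}_{\sigma,c}(dQ),\qquad S<v.\tag{8}$$

Under the Poisson law, (5) converges by martingale convergence and has all moments on $\{|P|\le1\}$. Indeed, $f$ is bounded on $(0,1]$ and $\int_0^1f^2x^{-1-\sigma}dx<\infty$. By (8), removing a size-biased mass under $\Pi^v_{\sigma,c}$ leaves a law whose density with respect to the Poisson law is in $L^p$ for some $p>1$. This transfers both properties, and the values of $\sigma(P)$ and $c(P)$, to $\Pi^v_{\sigma,c}$. Note that $H_f(P)=\sum_if(x_i)+H_f(Q)$.

For $\operatorname{Re}z\ge1$ and a finite complex measure $M$, define

$$A_zM=\int x^z\,C_1^M(dx,\cdot).$$

These operators are commuting contractions. With $A_{\mathbf z}=A_{z_1}\cdots A_{z_k}$ we have $A_{\mathbf z}M=\int\prod_ix_i^{z_i}C_k^M(dx,\cdot)$ and $p(\mathbf n)=A_{\mathbf n}\mu(\nabla)$. We use two uniqueness facts.

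**(U)** A holomorphic function of polynomial growth on $\{\operatorname{Re}z>1\}$ is zero if it vanishes at distinct real points $z_i\to\infty$ with $\sum_i1/z_i=\infty$. This is Blaschke's condition (Rudin, 1987, theorem 15.23), applied after division by a power of $z$.

**(M)** If $A_{z+m}M=0$ for all integers $m\ge0$, then $C_1^M=0$ by polynomial approximation, so $M=0$. Also $M=0$ if $A_{\mathbf m}M(\nabla)=0$ for all vectors $\mathbf m$ of positive integers, including the empty one. For then $M$ annihilates all polynomials in the integer power sums, which generate the Borel field.

Put $\Phi|_{\mathbf n}=\{(\phi(n_1),\dots,\phi(n_k)):\phi\in\Phi\}$. Applying (4) to the samples $(\mathbf n,\mathbf m)$ and using (M), we see that $\Phi$ is a weight space if and only if

$$\sum_j\ell_jA_{\mathbf n+e_j}\mu=0\qquad\text{for all }\mathbf n\text{ and all }\ell\perp\Phi|_{\mathbf n}.\tag{9}$$

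Hence a common weight space is preserved by mixing. The $A_z$ also commute with multiplication by bounded functions of $(\sigma(P),c(P))$. So countably many identities $F\mu=0$, with $F$ a polynomial in the $A_z$, pass to almost all conditional laws given $\sigma(P)$, or given $(\sigma(P),c(P))$. We write $\mu_\sigma$ for the conditional law given $\sigma(P)=\sigma$.

### Two criteria for Gibbs structure

**Lemma 1.** *Let $M$ be a finite positive measure on $\nabla$. If $t=x_1/S$ is independent of $(S,Q)$ under $x_1x_2C_2^M$, then $M$ is a mixture of the laws $\Pi^v_{\sigma,c}$.*

*Proof.* Conditioning on $|P|=S+|Q|$ and rescaling, we may assume that $M$ is a prior. Then $p(i,j,\mathbf m)$ is $\mathbb E\{t^{i-1}(1-t)^{j-1}\}$ times a function of $(i+j,\mathbf m)$. So

$$\omega(i,j)=\frac{p(i+1,j,\mathbf m)}{p(i,j+1,\mathbf m)}$$

does not depend on $\mathbf m$. Samples with three species give $\omega(i,j)\omega(j,l)=\omega(i,l)$. With $W_j=\prod_{i<j}\omega(i,1)$, the ratio $p(\mathbf n)/\prod_jW_{n_j}$ is unchanged when a unit moves between frequencies. It therefore depends only on $(n,k)$, and the Gnedin–Pitman theorem applies. ∎

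Let $\mathscr F_k$ be generated by $|P|$ and $P_{k+1},P_{k+2},\dots$. The field $\bigcap_k\mathscr F_k$ is trivial under $\Pi_{\sigma,c}$. Indeed, by (8), the restriction of $\Pi_{\sigma,c}$ to an event of this field satisfies Lemma 1. It is carried by the same value of $(\sigma(P),c(P))$, so it is proportional to $\Pi_{\sigma,c}$.

An unordered pair of masses is determined by its sum $S$ and by $\eta=x_1x_2/S^2$. Map $C_4^M$ to the coordinates $(S,\eta,S',\eta',Q)$, where $(S,\eta)$ describes $x_1,x_2$ and $(S',\eta')$ describes $x_3,x_4$. Call $M$ *exchange-invariant* if the image is unchanged when $\eta$ and $\eta'$ are interchanged.

**Lemma 2.** *An exchange-invariant finite complex measure $M$ is a linear combination of mixtures of the laws $\Pi^v_{\sigma,c}$, each absolutely continuous with respect to $|M|$.*

*Proof.* Invariance passes to real and imaginary parts and to total variations, so assume $M\ge0$. For $\varepsilon\ge0$ put

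$$\eta_\varepsilon(x,y)=\frac{xy}{(x+y+\varepsilon)^2},\qquad N_\varepsilon(P)=\sum_{i<j}\eta_\varepsilon(P_i,P_j).$$

We have $\eta_\varepsilon\le1/4$ and $\eta_\varepsilon(x,y)\eta_\varepsilon(x,y')\le\eta_\varepsilon(y,y')$. Squaring the sum below therefore gives

$$\sum_i\eta_\varepsilon(x,Q_i)\le\tfrac14+\sqrt{2N_\varepsilon(Q)}.\tag{10}$$

This bounds the increase of $N_\varepsilon$ when one mass is added.

*Step 1: $N_0=\infty$ almost everywhere.* Otherwise $E=\{P_2>\delta,\ N_0\le K\}$ has positive measure for some $\delta,K>0$. Apply invariance to the test function

$$\frac{\mathbb 1\{S>\delta,\ \eta>\delta^2,\ \eta'>\varepsilon/\delta,\ N_0(Q)\le K\}}{1+n_\varepsilon(Q)}.$$

On $E$ the indicator equals one when the first pair is $\{P_1,P_2\}$ and the second is any pair in $(\varepsilon,\delta/4]$. The number of such pairs is of order $n_\varepsilon(P)^2$. By Fatou's lemma, the integral tends to infinity as $\varepsilon\to0$.

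After the interchange, the first pair must contain a mass above $\delta/2$ and another above $\varepsilon$. This leaves at most $2n_\varepsilon(P)/\delta$ choices. By (10), a non-zero term forces $N_0(P)\le K'$, with $K'$ depending only on $K$. So there are at most $K'/\delta^2$ choices for the second pair. Each term is at most $4/n_\varepsilon(P)$, and the integral stays bounded. This is a contradiction.

*Step 2.* Now $N_\varepsilon$ is finite for $\varepsilon>0$ and increases to infinity as $\varepsilon\to0$. Fix a continuous $g:[0,1/4]\to[0,1]$ and put

$$\pi_\varepsilon(P)=\frac1{N_\varepsilon(P)}\sum_{i<j}\eta_\varepsilon(P_i,P_j)\,g(\eta_0(P_i,P_j)).$$

For a bounded continuous $h\ge0$, apply invariance to

$$S^2\eta\,g(\eta)\,h(S,Q)\;\frac{\eta'S'^2}{(S'+\varepsilon)^2\{1+N_\varepsilon(Q)\}}.$$

The interchange only replaces $g(\eta)$ by $g(\eta')$. Fix the first pair and sum over the second. By (10), the last factor gives weights whose total is uniformly bounded and tends to one. Moreover, the pairs meeting any fixed finite set of masses have total weight tending to zero. Dominated convergence gives

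$$\int x_1x_2\,h(S,Q)\{g(\eta)-\pi_\varepsilon(Q)\}\,dC_2^M\longrightarrow0.$$

Thus $\pi_\varepsilon(Q)$ converges weakly in $L^2(x_1x_2C_2^M)$ to $\mathbb E\{g(\eta)\mid S,Q\}$. By Mazur's lemma, suitable convex combinations, with $\varepsilon$ tending to zero, converge almost everywhere. Let $\pi$ be their upper limit. By (10), $\pi$ is unchanged on $\{N_0=\infty\}$ when finitely many masses are added or removed.

Do this for $g=(4\eta)^a$, $a=1,2,\dots$, and condition $M$ on the resulting functions $\pi(P)=\pi(Q)$. Under almost every conditional measure, $\eta$ is independent of $(S,Q)$. By symmetry so is $t$, and Lemma 1 applies. ∎

### The algebra of a prior of finite rank

Assume that $\mu$ has rank $d$. Let $\mathscr R$ be the complex algebra generated by the identity and the $A_z$, $\operatorname{Re}z>1$. Let $\mathscr B$ be its quotient by the ideal $\{F:F\mu=0\}$.

If $Z$ denotes multiplication by $|P|$, then $A_zZ-ZA_z=A_{z+1}$. Hence $DF=FZ-ZF$ is a derivation of $\mathscr R$ with $DA_z=A_{z+1}$. Since $Z\mu=\mu$, it preserves the ideal. It therefore acts on $\mathscr B$ and on its total ring of fractions.

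**Lemma 3.** *There is a real $z_0>1$ such that, with $\Lambda=\{z_0,z_0+1,\dots\}$:*

1. *no $A_z$, $z\in\Lambda$, is a zero divisor in $\mathscr B$;*
2. *the fractions $r_z=A_{z+1}/A_z$, $z\in\Lambda$, span a finite-dimensional space $\mathscr W$;*
3. *any subfamily of the $r_z$ with $\sum1/z=\infty$ spans $\mathscr W$.*

*The same $z_0$ serves for almost every $\mu_\sigma$.*

*Proof.* For $\mathbf z=(z,a_1,\dots,a_d)$, consider the measures

$$M_0=A_{z+1}A_{\mathbf a}\mu,\qquad M_i=A_zA_{\mathbf a+e_i}\mu\quad(1\le i\le d).$$

By (9) they are linearly dependent at integer $\mathbf z$. The minors formed from their values on Borel sets are bounded and holomorphic in $\mathbf z$. By (U), applied to one variable at a time, the measures are dependent for all $\mathbf z$.

Let $d'\le d$ be their maximal rank. Permuting the coordinates of $\mathbf z$ permutes the measures, so some $d'\times d'$ minor $\Delta$ of $M_1,\dots,M_{d'}$ is not identically zero. Expanding the bordered minors gives bounded holomorphic functions $\Delta_i$ such that

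$$\Delta(z,\mathbf a)\,A_{z+1}A_{\mathbf a}\mu=\sum_i\Delta_i(z,\mathbf a)\,A_zA_{\mathbf a+e_i}\mu.\tag{11}$$

Call a real $z>1$ *good* if $\Delta(z+m,\cdot)\not\equiv0$ for every integer $m\ge0$. All but countably many $z$ are good. Suppose that $z$ is good, $M\in\mathscr R\mu$ and $A_zM=0$. By (11), $A_{\mathbf a}A_{z+1}M=0$ on an open set of $\mathbf a$, hence for all $\mathbf a$. By (M), $A_{z+1}M=0$. Iterating and using (M) again gives $M=0$. So $A_z$ is not a zero divisor.

Choose $\mathbf a$ with good coordinates and $\Delta(\cdot,\mathbf a)\not\equiv0$. Then choose $z_0$ such that $\Delta(z,\mathbf a)\ne0$ on $\Lambda$; the points of $\Lambda$ are then good. Dividing (11) by $A_zA_{\mathbf a}$ gives

$$\Delta(z,\mathbf a)\,r_z=\sum_i\Delta_i(z,\mathbf a)\,r_{a_i},\qquad z\in\Lambda.$$

This proves 2. It also proves 3, by applying (U) to a linear functional that vanishes on the subfamily.

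Only (11) was used. It passes to almost every $\mu_\sigma$, first at a countable dense set of arguments and then by continuity. ∎

Let $\mathscr L$ be the algebra of fractions generated by $A_z^{\pm1}$, $z\in\Lambda$. It is stable under $D$, and

$$Dr_z=r_z(r_{z+1}-r_z).\tag{12}$$

It is a localization of the finitely generated algebra $\mathbb C[A_{z_0},\mathscr W]$, so it is Noetherian. It also has countable dimension over $\mathbb C$. By the Nullstellensatz for such algebras, an element is nilpotent if every homomorphism $\chi:\mathscr L\to\mathbb C$ annihilates it.

The next argument is a variant of the finiteness of Darboux polynomials (cf. Jouanolou, 1979).

**Lemma 4.** *For every such $\chi$, the function $z\mapsto\chi(r_z)$ is affine on $\Lambda$.*

*Proof.* The map $F\mapsto\sum_m\chi(D^mF)u^m/m!$ is a homomorphism into $\mathbb C[[u]]$ that turns $D$ into differentiation. Let $V$ be the image of $\mathscr W$, and let $f_z\ne0$ be the image of $r_z$.

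Consider the lines $[f]\in\mathbb P(V)$ such that $f'\in fV$. They form a projective algebraic set, because the condition says that $f'$ and the independent elements $fv_i$, for a basis $v_i$ of $V$, are linearly dependent. On this set, $[f]\mapsto f'/f$ is an injective morphism into the affine space $V$. The set is therefore finite.

By (12) it contains every $[f_z]$. Some line thus contains $f_z$ for a set of $z$ with $\sum1/z=\infty$, and hence for all $z$ by Lemma 3. Write $f_z=\alpha_zf$. Then (12) reads $f'=(\alpha_{z+1}-\alpha_z)f^2$, so $\alpha_z$ is affine. Finally, $\chi(r_z)=\alpha_zf(0)$. ∎

For $\sigma<1$, let $J_\sigma$ be the ideal of $\mathbb C[A_z:z\in\Lambda]$ generated by

$$(z'-\sigma)A_{z+1}A_{z'}-(z-\sigma)A_zA_{z'+1},\qquad z,z'\in\Lambda.$$

By (8) and the beta integral, it annihilates every $\Pi^v_{\sigma,c}$.

**Lemma 5.** *There is an integer $s$ such that, for almost every value $\sigma$ of $\sigma(P)$, we have $\sigma<1$ and $J_\sigma^s\mu_\sigma=0$.*

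*Proof.* For integers $0\le2a\le b$, put $\Xi_{a,b}=D^{b-2a}(A_{z_0+a}^2)$. This operator removes a pair with weight $(x_1x_2)^{z_0}\eta^aS^b$. Let $J$ be the ideal of $\mathbb C[A_z:z\in\Lambda]$ generated by

$$\Xi_{a,b}\Xi_{a',b'}-\Xi_{a',b}\Xi_{a,b'},\qquad b,b'\ge2\max(a,a').$$

The factor $(x_1x_2x_3x_4)^{z_0}$ is unchanged when $\eta$ and $\eta'$ are interchanged. Since moments determine measures on bounded sets, $JM=0$ implies that $M$ is exchange-invariant.

By Lemma 4 we may write $\chi(r_{z_0+i})=\alpha+i\beta$. The Chu–Vandermonde identity gives

$$\chi(\Xi_{a,b})=\chi(A_{z_0+a})^2\prod_{i=2a}^{b-1}(2\alpha+i\beta).$$

So $\chi$ annihilates the generators of $J$. As $\mathscr L$ is Noetherian, $J^s$ vanishes in $\mathscr L$ for some $s$. Hence $J^s\mu=0$, and $J^s\mu_\sigma=0$ for almost every $\sigma$.

Every $M\in\mathscr R\mu_\sigma$ is carried by $\{\sigma(P)=\sigma\}$. By Lemma 2, $JM=0$ then implies $M=0$ if $\sigma=1$, and $J_\sigma M=0$ if $\sigma<1$. Since $\mu_\sigma\ne0$, the case $\sigma=1$ is impossible. The second implication lets us replace the factors $J$ in $J^s\mu_\sigma=0$ by $J_\sigma$, one at a time. ∎

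### The density

In this subsection and the next, fix such a $\sigma$ and write $\mu$ for $\mu_\sigma$. The algebras $\mathscr B$ and $\mathscr L$ now refer to this law.

Let $\mathscr G$ be the complex span of all functions $x^\zeta(\log x)^m$, $\zeta\in\mathbb C$. Call a finite-dimensional real space $\mathscr H$ *standard* if it contains $1$ and $x$, is invariant under dilations, and has a basis $1,x,h_1,\dots,h_L$ of real and imaginary parts of these functions. Every finite subset of $\mathscr G$ lies in the complexification of a standard space. Put

$$\xi(x)=\sum_{i=1}^k\big(h_1(x_i),\dots,h_L(x_i)\big).$$

Let $\mathscr U_k$ be the space of polynomials of degree less than $s$ in $\sum_ix_i$ and $\xi(x)$. It is finite-dimensional and invariant under dilations.

The functions $1,h_1',\dots,h_L'$ are linearly independent and analytic. For $k\ge L+2$, the restriction of $\xi$ to any simplex $\{\sum_ix_i=S\}$ is therefore a submersion at some point. By analyticity:

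**(N)** A non-zero polynomial in $\xi$ vanishes only on a null subset of the simplex.

Let $\omega_k^S$ be the measure $\prod_ix_i^{-1-\sigma}dx_1\cdots dx_{k-1}$ on that simplex.

**Lemma 6.** *There is a standard space $\mathscr H$ such that, for every $k\ge L+2$,*

$$C_k^\mu(dx,dQ)=q_{k,Q}(\xi(x))\,\omega_k^{1-|Q|}(dx)\,\lambda_k(dQ),\tag{13}$$

*where $\lambda_k$ is $\sigma$-finite and $q_{k,Q}$ is a non-zero polynomial of degree less than $s$.*

*Proof.* Put $b=r_{z_0}/(z_0-\sigma)$ and write $r_z=(z-\sigma)b(1+\nu_z)$. The $\nu_z$ span a finite-dimensional space. By Lemma 5, any product of $s$ of them vanishes. They therefore generate a finite-dimensional algebra $\mathscr A=\mathbb C\oplus\mathfrak m$ with $\mathfrak m^s=0$.

By (12), $Db=b^2(1+\nu)$ with $\nu\in\mathfrak m$. The derivation $D_0=b^{-1}D$ satisfies

$$D_0(r_z/b)=(r_z/b)\{(r_{z+1}-r_z)/b-1-\nu\}\in\mathfrak m.$$

So it preserves $\mathscr A$ and every power of $\mathfrak m$. We have

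$$A_z=A_{z_0}\,b^{z-z_0}\,\frac{\Gamma(z-\sigma)}{\Gamma(z_0-\sigma)}\,u_z,\qquad u_z=\prod_{z'\in\Lambda,\ z'<z}(1+\nu_{z'})\in1+\mathfrak m.$$

Taking logarithmic derivatives gives

$$(Tu)_z=D_0u_z+(z-z_0)\nu u_z,\qquad\text{where }(Tu)_z=(z-\sigma)(u_{z+1}-u_z).\tag{14}$$

For $g\in\mathscr G$ and large $z$, put $\hat g(z)=\mathbb E\,g(G)$ with $G\sim\text{Gamma}(z-\sigma,1)$. Put also $\vartheta g=xg'$. Integration by parts gives

$$T\hat g=\operatorname{Cov}(G,g(G))=\widehat{\vartheta g},\qquad(z-\sigma)\hat g=\widehat{xg-\vartheta g}.\tag{15}$$

Let $\mathscr E$ be the space of sequences on $\Lambda$ that eventually agree with some $\hat g$. It is closed under multiplication by $z$. The operator $\vartheta-\zeta$ maps $\mathscr G$ onto itself, and solutions of $Tf=\zeta f$ are eventually multiples of $\widehat{x^\zeta}$. Hence $(T-\zeta)f\in\mathscr E$ implies $f\in\mathscr E$.

Choose a basis of $\mathscr A$, adapted to the powers of $\mathfrak m$, in which $D_0$ is triangular. Multiplication by $\nu$ is then strictly triangular. By (14) and induction, every coordinate of $u_z$ lies in $\mathscr E$. Thus, for large $z$, $u_z$ is the transform of a function in $1+\mathscr G\otimes\mathfrak m$. As $\mathscr G$ is an algebra, this function is $\exp\mathbf h$ with $\mathbf h\in\mathscr G\otimes\mathfrak m$.

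Choose a standard $\mathscr H$ whose complexification contains the coordinates of $\mathbf h$. For $z_1,\dots,z_k$ large,

$$A_{\mathbf z}=\Big\{\frac{A_{z_0}}{\Gamma(z_0-\sigma)}\Big\}^kb^{\sum_i(z_i-z_0)}\int_{(0,\infty)^k}\prod_ix_i^{z_i-1-\sigma}e^{-x_i}\exp\Big\{\sum_i\mathbf h(x_i)\Big\}dx.\tag{16}$$

The coordinates of the last exponential lie in the complexification of $\mathscr U_k$.

Fix a large $z_*\in\Lambda$. Let $\Theta$ be a polynomial on the unit simplex that is orthogonal to $\mathscr U_k$ for the weight $\prod_it_i^{z_*-1-\sigma}$. We may take $\Theta$ homogeneous. Substituting $x=St$ in (16) shows that

$$\int\Theta(x)\prod_ix_i^{z_*}\,C_k^\mu(dx,\cdot)=0.$$

Disintegrate $\prod_ix_i^{z_*}C_k^\mu$ over $Q$, noting that $S=1-|Q|$. For almost every $Q$, the conditional law of $t=x/S$ annihilates every such $\Theta$. Since $\mathscr U_k$ is finite-dimensional, this law agrees on polynomials with $U(t)\prod_it_i^{z_*-1-\sigma}dt$ for some $U\in\mathscr U_k$. The two measures are therefore equal. Dilation invariance of $\mathscr U_k$ now gives (13). ∎

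**Lemma 7.** *We have $\mu=\int q\,\Pi_{\sigma,c}\,m(dc)$ for a $\sigma$-finite measure $m$ and a function $q$ with the following property. For $m$-almost every $c$ and every $k\ge L+2$, $q$ equals, $\Pi_{\sigma,c}$-almost surely, a polynomial of degree less than $s$ in $\xi(P_1,\dots,P_k)$ with $\mathscr F_k$-measurable coefficients.*

*Proof.* Normalize $q_{k,Q}$ so that its homogeneous part of highest degree has Euclidean norm one. By (N), this determines it uniquely.

The measure $C_{k+1}^\mu$ arises from $C_k^\mu$ by choosing one more mass $y$ from $Q$. Comparing the two instances of (13) shows that $q_{k,Q}$ is proportional to $q_{k+1,Q\setminus y}(\cdot+\xi(y))$. Translations preserve the part of highest degree, so they are equal.

It follows that, for almost every $P$, the positive number $q_{k,Q}(\xi(x))$ is the same for all choices of at least $L+2$ masses. Call it $q(P)$ and put $\mu_0=q^{-1}\mu$. By (13) and (N),

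$$C_k^{\mu_0}(dx,dQ)=\omega_k^{1-|Q|}(dx)\,\lambda_k(dQ).\tag{17}$$

Each $\lambda_k$ is finite on $\{|Q|\le1-\delta\}$. To see this, note that $\prod_ix_i^{z_*}C_k^\mu$ has mass at most one. Also, by (N) and compactness, $\int\prod_ix_i^{z_*}|R(\xi(x))|\,\omega_k^S(dx)$ is bounded below over $S\in[\delta,1]$ and polynomials $R$ of degree less than $s$ and norm at least one.

Comparing (17) for $k$ and $k+j$ gives

$$C_j^{\lambda_k}(dy,dQ)=\mathbb 1\Big\{\sum_iy_i+|Q|<1\Big\}\prod_iy_i^{-1-\sigma}dy\;\lambda_{k+j}(dQ).\tag{18}$$

Take $j=2$. Lemma 1, applied on the sets $\{|Q|\le1-\delta\}$, yields $\lambda_k=\int\Pi^v_{\sigma,c}\,m_k(dc,dv)$.

Now take $j=1$ and use (8). Recording $c(Q)$, $v'=|Q|$ and $v=v'+y$, we obtain

$$\frac{m_k(dc,dv)}{\kappa_c(v)}\,dv'=dv\,\frac{m_{k+1}(dc,dv')}{c\,\kappa_c(v')},\qquad0<v'<v<1.$$

Integrate over $v'<\delta$, for arbitrary $\delta>0$. This shows that $m_k(dc,dv)=\kappa_c(v)\,dv\,m'(dc)$ for some $\sigma$-finite $m'$.

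By (8) and (17), $\mu_0$ has the same $k$th Campbell measure as $\int\Pi_{\sigma,c}\,m(dc)$, where $m(dc)=c^{-k}\kappa_c(1)m'(dc)$. So these measures coincide. Choosing the $k$ largest masses in the definition of $q$ gives the stated property. ∎

### The exponents

The next proof uses the classical concentration argument for series of independent variables.

**Lemma 8.** *Let $f\in\mathscr H$. Suppose that, under $\Pi_{\sigma,c}$, there is a real random variable $Y$ such that $Y-\sum_{i\le k}f(P_i)$ is $\mathscr F_k$-measurable for all large $k$, up to null sets. Then every non-constant term $x^\zeta(\log x)^j$ of $f$ has $\operatorname{Re}\zeta>\sigma/2$.*

*Proof.* By (8), on $\{P_1>1/2\}$ the law of $Q=(P_2,P_3,\dots)$ is equivalent to the Poisson law restricted to $\{|Q|<1/2\}$. We work under the Poisson law and regard $Y'=Y-f(P_1)$ as a function of $Q$.

Let $K_m$ be the number of points in $(2^{-m},2^{1-m}]$. The event $\sum_m2^{1-m}K_m<1/2$ has positive probability and implies $|Q|<1/2$. Condition on counts in this event. The points are then independent. For all large $m$, $Y'$ is the sum of $f$ over the points above $2^{-m}$, plus a function of the others.

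Let $V_m,V_m'$ be independent points of the $m$th interval, and let $\varphi_m$ be the characteristic function of $f(V_m)$. The conditional characteristic function of $Y'$ is bounded in modulus by $\prod_m|\varphi_m|^{K_m}$. So $\sum_mK_m(1-|\varphi_m(u)|^2)$ is bounded for $u$ near zero. Integration over $u$ gives

$$\sum_mK_m\epsilon_m<\infty,\qquad\epsilon_m=\mathbb E\min\{1,(f(V_m)-f(V_m'))^2\}.$$

This holds with positive probability, and the $K_m$ are independent Poisson variables with means of order $2^{m\sigma}$. Hence $\sum_{m\ge1}2^{m\sigma}\epsilon_m<\infty$.

The densities of $2^mV_m$ on $(1,2]$ are uniformly bounded below. Fix a norm on $\mathscr H/\mathbb R$. Compactness of its unit sphere gives

$$\epsilon_m\ge C\min\{1,\|f(2^{-m}\cdot)\|^2\}$$

with $C>0$. Take the highest power of the logarithm that accompanies $x^\zeta$ in $f$. Dilation by $2^{-m}$ multiplies its coefficient by $2^{-m\zeta}$. Thus $\sum_m2^{m\sigma}\min\{1,2^{-2m\operatorname{Re}\zeta}\}<\infty$, which forces $\operatorname{Re}\zeta>\sigma/2$. ∎

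**Lemma 9.** *For $m$-almost every $c$, the function $q$ of Lemma 7 is a polynomial of degree less than $s$ in those $H_{h_l}$ for which $h_l\in\mathscr D_\sigma$.*

*Proof.* Work under $\Pi_{\sigma,c}$ and write $\xi_k=\xi(P_1,\dots,P_k)$. Suppose that $Y=R_k(\xi_k)$ for all large $k$, where $R_k$ is an $\mathscr F_k$-measurable polynomial of degree at most $r$. We prove by induction on $r$ that $Y$ is a polynomial of degree at most $r$ in the stated indices.

By (8) and (N), $R_k$ is unique. Therefore $R_k=R_{k+1}(\cdot+\xi(P_{k+1}))$. Its homogeneous part $R^*$ of degree $r$ is then $\mathscr F_k$-measurable for every large $k$, so it is non-random. This settles the case $r=0$.

For $r\ge1$, let $\partial$ be a partial derivative of order $r-1$. The variable $(\partial R_k)(\xi_k)$ does not depend on $k$. It differs from the linear form $(\partial R^*)(\xi_k)$ by an $\mathscr F_k$-measurable variable. By Lemma 8, $\partial R^*$ involves only coordinates with $h_l\in\mathscr D_\sigma$. As $\partial$ was arbitrary, the same is true of $R^*$.

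For these coordinates, $H_{h_l}-\sum_{i\le k}h_l(P_i)$ is $\mathscr F_k$-measurable. So $Y-R^*(H)$, with $H=(H_{h_l})_l$, satisfies the hypothesis with $r-1$ in place of $r$. ∎

### Proof of Theorem 1

From now on, standard spaces have all $h_l\in\mathscr D_\sigma$, and $H=(H_{h_1},\dots,H_{h_L})$. For a sample $\mathbf n$ and $U\in\mathscr U_k$, define a vector of integrals over the unit simplex by

$$\mathbf I(U)=\Big(\int t_j\prod_it_i^{n_i-1-\sigma}U(t)\,dt\Big)_{j\le k}.$$

*Sufficiency.* Let $R(H)\Pi_{\sigma,c}$ be a probability law with $\deg R<s$. By (8), its vector $(p(\mathbf n+e_j))_j$ equals

$$c^k\int_0^1\frac{\kappa_c(1-S)}{\kappa_c(1)}S^{n-k\sigma}\int\mathbf I\big(R(\xi(S\,\cdot)+H(Q))\big)\,\Pi^{1-S}_{\sigma,c}(dQ)\,dS.\tag{19}$$

It suffices to show that $\mathbf I(U)\in\Phi|_{\mathbf n}$ for all $U\in\mathscr U_k$, where $\Phi$ is spanned by the cumulants (6) with $f_i\in\mathscr H$.

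Consider the operator $U\mapsto\int_0^\infty S^{n-k\sigma}e^{-S}U(S\,\cdot)\,dS$ on $\mathscr U_k$. Its eigenvalues have the form $\Gamma(n-k\sigma+1+\zeta)$ with $\operatorname{Re}\zeta\ge0$, so it is invertible. We may therefore replace $\mathbf I(U)$ by $(\mathbb E\{G_jU(G)\})_j$, where the $G_i\sim\text{Gamma}(n_i-\sigma,1)$ are independent.

Let $F_a=\sum_if_a(G_i)$ with $f_a\in\mathscr H$, and let $r<s$. The moment–cumulant formula and independence give

$$\mathbb E\Big\{G_j\prod_{a=1}^rF_a\Big\}=\sum_{E\subset\{1,\dots,r\}}\operatorname{cum}\big(G_j,(f_a(G_j))_{a\in E}\big)\;\mathbb E\prod_{a\notin E}F_a.\tag{20}$$

The last factors do not depend on $j$, which proves the claim.

If $\mathscr H$ consists of the polynomials of degree at most $e$, the cumulants are polynomials in $n_j$ of degree at most $se$, whatever $\sigma$ is. All components in Theorem 1 thus share one finite-dimensional weight space, and so does their mixture.

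*Necessity.* Let $\mu$ have a weight space $\Phi$ of dimension $d$. By Lemmas 5–9, it is a mixture of laws $R(H)\Pi_{\sigma,c}$ with $\deg R<s$. Here $s$ is fixed and $\mathscr H$ depends only on $\sigma$. These laws are the conditional laws given $(\sigma(P),c(P))$, so almost all of them satisfy (9). It remains to construct $\Sigma$ and $e$.

Let $\psi$ be the digamma function. Call $\sigma\in[0,1)$ *exceptional* if, modulo polynomials, the complexification of $\Phi$ contains one of the functions

$$(z-\sigma)_\zeta\quad(\operatorname{Re}\zeta>0,\ \zeta\notin\mathbb N),\qquad(z-\sigma)_\zeta\,\psi(z-\sigma+\zeta)\quad(\zeta=1,2,\dots).\tag{21}$$

There are at most $d$ exceptional values. Indeed, by (U), a linear relation modulo polynomials among such functions, for distinct $\sigma$, would extend to a meromorphic identity. Each function has simple poles at $\sigma-\zeta-N$, $N=0,1,\dots$, with residues asymptotic to a non-zero multiple of $N^\zeta$. Functions with distinct $\sigma\in[0,1)$ that share poles have distinct $\zeta$, so their residues cannot cancel. The functions are thus independent modulo polynomials. Let $\Sigma$ be the set of exceptional values.

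For $e\ge1$, let $\Phi_e$ be the sum of $\Phi$ and the polynomials of degree at most $e$. Let $\mathscr V_e$ be the space of polynomials $R'$ of degree less than $s$ such that

$$\mathbf I\big(R'(\xi(S\,\cdot)+y)\big)\in\Phi_e|_{\mathbf n}\qquad\text{for all }\mathbf n,\ S>0,\ y\in\mathbb R^L.$$

This space is closed under partial derivatives.

The density polynomial $R$ belongs to every $\mathscr V_e$. Indeed, (8) and (9) give the condition for almost every $S\in(0,1)$, at $y=H(Q)$ for almost every $Q$. By (N), it then holds for all $y$. By analyticity, it holds for all $S$.

Let $\mathscr H^{(e)}$ consist of those $f\in\mathscr H$ for which $\mathbf I(\sum_if(St_i))\in\Phi_e|_{\mathbf n}$ for all $\mathbf n$ and $S$. This space contains $1$ and $x$ and is invariant under dilations. Integrating against $S^{n-k\sigma}e^{-S}$, and using (20) and (15), gives

$$\widehat{\vartheta f}\in\Phi_e\qquad\text{for }f\in\mathscr H^{(e)}.\tag{22}$$

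Suppose that $\mathscr H^{(e)}$ contains a non-polynomial function. Modulo polynomials, its complexification then contains an eigenvector of $\vartheta$. This eigenvector is $x^\zeta$ with $\zeta\notin\mathbb N$, or $x^\zeta\log x$ with $\zeta$ a positive integer. Their transforms are the functions (21), so $\sigma$ is exceptional by (22).

Now let $\sigma\notin\Sigma$. Let $e_0\ge1$ bound the degrees of the polynomials in $\Phi$, and take $e\ge e_0$. The transform preserves the degree of a polynomial. So, by (22), $\mathscr H^{(e)}$ consists of polynomials of degree at most $e$.

Let $R'\in\mathscr V_e$ have degree $r\ge1$. Its derivatives of order $r-1$ are affine and correspond to elements of $\mathscr H^{(e)}$. Its part of highest degree therefore involves only the coordinates $x^2,\dots,x^e$. By the proof of sufficiency, that part belongs to $\mathscr V_{se}$. Subtracting it leaves an element of $\mathscr V_{se}$ of lower degree.

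Start from $R$ and $e=e_0$, and repeat this at most $s$ times. We find that $R$ involves only the integer power sums of order at most $s^se_0$. This bound is independent of $\sigma$ and $c$. ∎

### Proofs of the corollaries

*Corollary 1.* Species with equal frequencies have equal weights. The hypothesis therefore gives the weight space $\Phi=\Phi_1$ spanned by the affine functions and the indicators of $1,\dots,j_0$.

If a density polynomial $R$ had degree $r\ge1$, a derivative of order $r-1$ would give a non-affine $f\in\mathscr H^{(1)}$. By (22), $\widehat{\vartheta f}$ would be affine at all large integers. By (U) and the uniqueness of Mellin transforms, $\vartheta f$ would be affine. Since $f$ contains no term $\log x$, it would be affine too, a contradiction. Hence every $R$ is constant.

Conversely, by (3), the affine functions form a weight space for all the laws $\Pi_{\sigma,c}$, and so for their mixtures. ∎

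*Corollary 2.* Put $\tau_z(u)=\int x^ze^{-ux}\rho(dx)$, and let $\Psi$ be the Laplace exponent. For real $z_i\ge1$ with sum $n$, the Palm formula gives

$$A_{\mathbf z}\mu(\nabla)=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\Psi(u)}\prod_i\tau_{z_i}(u)\,du.$$

If the rank is finite, Lemma 4 shows that $r_{z+2}-2r_{z+1}+r_z$ is nilpotent for $z\in\Lambda$. Hence an even power of

$$F=A_zA_{z+1}A_{z+3}-2A_zA_{z+2}^2+A_{z+1}^2A_{z+2}$$

annihilates $\mu$. The three terms have the same sum of indices. So the integral formula forces $F$ to vanish when each $A_z$ is replaced by $\tau_z(u)$.

Thus $\tau_{z+1}(1)/\tau_z(1)$ is positive and affine on $\Lambda$. Up to a constant, $x^{z_0}e^{-x}\rho(dx)$ then has the moments of a gamma law or of a point mass. These laws are determined by their moments. As $\rho$ is an infinite Lévy measure of a subordinator, it has the stated form. Conversely, normalized generalized gamma processes are of Gibbs type.

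Finally, $(1-e^{-\gamma x})/(1-e^{-x})$ tends to $\gamma$ at zero and to $1$ at infinity. It is a constant times a power times an exponential only if $\gamma=1$. ∎
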